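# A short proof of the main formulas of singular learning theory

Claude

*Autonomous unpublished manuscript*

Chapter 6 of Watanabe's book [W09] contains four main theorems about models whose Fisher information may degenerate. The central one is the expansion of the stochastic complexity,

$$F_n=n\beta S_n+\lambda\log n-(m-1)\log\log n+F_n^R,$$

where $F_n^R$ converges in law and in expectation. Sections 1 and 2 give a short proof of this expansion and of the standard form on which it rests. Sections 3 and 4 derive the other two main theorems with the same tools.

Firstly, we write the log likelihood ratio as

$$nK_n=t-\sqrt t\,\xi_n(u),\qquad t=nK(u).$$

The process $\xi_n$ is a summable series of scalar empirical sums. The finite-dimensional central limit theorem therefore gives both its convergence and the uniform integrability of $\sup|\xi_n|^2$.

Secondly, we show that the rescaled prior distribution of $(u,t)$ converges. This takes one change of variables and dominated convergence, and the expansion of $F_n$ follows at once.

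Thirdly, we obtain the equations of states. Jensen's inequality supplies the only posterior moment bound that is needed.

Lastly, we find the errors of the maximum likelihood and maximum *a posteriori* estimators by a compactness argument.

We use no Schwartz distribution, Mellin transform, remainder estimate or derivative of $\xi_n$, and no result of [W09]. The inputs are resolution of singularities, in whose coordinates the theorems are stated, and textbook probability. The hypotheses also become weaker. Second moments suffice throughout, whereas [W09] assumes fourth moments for $E[F_n]$ and sixth moments for the last two theorems.

The formulas, the use of resolution and the variable $t$ are due to Watanabe. So is the idea of controlling $\xi_n$ through power series. His later accounts [W18, W22] keep the state density function and its Mellin transform. The closest earlier simplification is that of Bhattacharya, Pati and Plummer [BPP20], who replace these by Gamma and Dirichlet variables. Our change of variables in Section 2 is theirs. Their stochastic result (Section 2.2 there) gives convergence in law on one cube, for $\beta=1$, a monomial prior, equal finite ratios $(h_j+1)/2k_j$ and sub-Gaussian summands. We remove these restrictions, and need neither their stochastic comparisons nor their remainder term. Other borrowed ideas are credited where they occur.

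## 1 Standard form and empirical process

Let $q(x)$ and $p(x|w)$ be probability densities with a common support, where $w$ ranges over a compact set $W\subset\mathbb R^d$ with prior density $\varphi$. Let $X,X_1,X_2,\dots$ be independent with density $q$, and put

$$f(x,w)=\log\frac{q(x)}{p(x|w)},\qquad K(w)=E_X[f(X,w)],\qquad K_n(w)=\frac1n\sum_{i=1}^nf(X_i,w).$$

The set $W_0=\{w\in W:K(w)=0\}$ is assumed to be nonempty. We fix $\beta>0$. The letter $C$ denotes constants that do not depend on $n$.

**Definition 1.1 (Standing conditions)** We assume the following on an open set $O\supset W$.

(A) The map $w\mapsto f(\cdot,w)$ extends to an analytic map $O\to L^2(q)$. That is, it is locally a power series that converges absolutely in norm.

(B) $W=\{w\in O:\pi_1(w)\ge0,\dots,\pi_J(w)\ge0\}$ and $\varphi=\varphi_1\varphi_2$, where the $\pi_j$ and $\varphi_2\ge0$ are analytic and $\varphi_1>0$ is smooth.

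**Remark 1.1** (1) Condition (A) follows from fundamental condition (I) of [W09] with any index $s\ge2$. Condition (B) is fundamental condition (II). As in [W09], $f$ is the version given by its power series, so it is continuous in $w$ for almost every $x$.

(2) The coordinates of [W09, Theorem 6.5] presuppose two conventions, which we also adopt. None of $K,\varphi_2,\pi_j$ vanishes identically on a component of $O$. Near $W_0$, the set $W$ is the closure of its interior.

**Remark 1.2 (Results used)** We use Hironaka's theorem [H64, A70, BM97] in the following form.

(R) After $O$ is shrunk around $W$, there are a $d$-dimensional analytic manifold $\mathcal M$ and a proper analytic map $g:\mathcal M\to O$ that is a diffeomorphism between the complements of closed null sets. Every point of $\mathcal M$ is the origin of coordinates in which each of $K\circ g$, $\varphi_2\circ g$, $\pi_j\circ g$ and $\det g'$ is a monomial times a nonvanishing analytic function.

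We also use these facts about random elements of separable Banach spaces.

- (P1) If $Y_n^L\to Y^L$ in law for each $L$, $Y^L\to Y$ in law, and $\sup_nE\|Y_n-Y_n^L\|\to0$, then $Y_n\to Y$ in law [B99, Theorem 3.2].
- (P2) For real variables converging in law, uniform integrability implies convergence of the means to the mean of the limit. The converse holds if all the variables are nonnegative and integrable [B99, Theorems 3.5, 3.6].
- (P3) A sequence that converges in law is tight, and it can be realized so as to converge almost surely [B99, Theorems 5.2, 6.7].
- (P4) The strong law of large numbers holds for i.i.d. elements with integrable norm [LT91, Corollary 7.10].
- (P5) A centered Gaussian element is an almost surely convergent series $\sum_jz_j\psi_j$, with fixed vectors $\psi_j$ and independent standard normal $z_j$ [LT91, Proposition 3.6].

The last two are used only in Sections 3 and 4 respectively.

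**Theorem 1.1 (Parametrization)** *There are a compact space $U$, a continuous surjection $g:U\to W$, and a probability measure $\rho$ on $U$ with image $\varphi(w)dw$, as follows. The space $U$ is the disjoint union of a set $W'=\{w\in W:K(w)\ge\epsilon\}$, with $\epsilon>0$, and finitely many cubes $[0,b]^d$. On $W'$, $g$ is the identity. On each cube, $g$ is analytic and*

$$K(g(u))=u^{2k},\qquad \rho(du)=u^h\phi(u)\,du,$$

*where $k\ne0$ and $h$ are multi-indices, $\phi\ge0$ is continuous, and $\phi(0)>0$.*

Here $b,k,h,\phi$ depend on the cube, and "analytic" on a compact set means analytic near it. Everything below holds for any such parametrization, including the cubes of [W09] together with $W'$. We write $K(u)$ for $K(g(u))$, likewise for other functions, and put $U_0=\{u\in U:K(u)=0\}$.

*Proof of Theorem 1.1* Take the coordinates of (R) at a point of the compact set $g^{-1}(W_0)$. The monomial of $K\circ g$ is nonconstant. Absorbing a root of its cofactor into one coordinate makes $K\circ g$ a monomial up to sign.

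Finitely many boxes $(-b,b)^d$, relatively compact in such charts, cover $g^{-1}(W_0)$. For small $\epsilon$ they cover the preimage of $W_\epsilon=\{w\in W:K\le\epsilon\}$. Choose continuous weights, each positive exactly on its box, whose sum is at most $1$ and equals $1$ on this preimage.

Cut each box into orthants. Every $\pi_j\circ g$ has constant nonzero sign on an open orthant, so the orthant is mapped either into $W$ or into its complement. Keep the closures of the former, reflected onto $[0,b]^d$. Give them the density $\varphi(g(u))|\det g'(u)|$ times the weight. If an exponent of $K\circ g$ is odd, substitute $u_j^2$ for every $u_j$.

The images of these measures add up to at most the prior, with equality on $W_\epsilon$. Put the difference on $W'$. Finally, the images of the cubes form a compact set containing almost all of $W_\epsilon$. By Remark 1.1(2) this set contains $W\setminus W'$ when $\epsilon$ is small. □

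**Main Theorem 1 (Standard form)** *There is an analytic $L^2(q)$-valued function $a$ on $U$ with $f(x,u)=\sqrt{K(u)}\,a(x,u)$ and $E_X[a(X,u)]=\sqrt{K(u)}$. Consequently*

$$nK_n(u)=nK(u)-\sqrt{nK(u)}\,\xi_n(u),\qquad \xi_n(u)=\frac1{\sqrt n}\sum_{i=1}^n\bigl\{E_X[a(X,u)]-a(X_i,u)\bigr\}.\tag{1}$$

*Proof of Main Theorem 1* On $W'$ we simply divide by $\sqrt K$. On a cube we start, as in [W09], from $E_X[e^{-f}]=1$ and Taylor's formula:

$$u^{2k}=E_X[e^{-f}-1+f]\ge\tfrac12E_X[f^2e^{-|f|}].$$

Suppose that $f=u^lA$ with $A$ analytic, $l\le k$, and $l_j<k_j$ for some $j$. Then

$$E_X[A^2e^{-|f|}]\le2u^{2(k-l)}$$

in the open cube, and by Fatou's lemma also on its boundary. So $A$ vanishes on the face $u_j=0$. Its power series at a point of that face has no term free of $u_j$, and hence $A/u_j$ is analytic on the cube.

Starting from $l=0$ and repeating this step, we reach $f=u^ka$. Taking expectations gives $E_X[a]=u^k$. □

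**Remark 1.3** The proof uses only (A), the equality $K\circ g=u^{2k}$, and the fact that $p$ is a density. It therefore applies unchanged to the full charts of [W09, Main Theorem 6.1], with $u^k$ in place of $\sqrt K$. Our sign of $\xi_n$ is the one required by eq. (6.10) there.

Let $\|\cdot\|$ be the supremum norm of $C(U)$, and write $a_x=a(x,\cdot)$.

**Theorem 1.2 (Empirical process)** *We have $E\|a_X\|^2<\infty$, and $\xi_n$ converges in law in $C(U)$ to a centered Gaussian process $\xi$ with the covariance of $a_X$. All moments of $\|\xi\|$ are finite, and the variables $\|\xi_n\|^2$ are uniformly integrable.*

*Proof of Theorem 1.2* Cover $U$ by finitely many open boxes, on whose closures $a$ is an absolutely convergent power series. Scale each monomial to have supremum $1$ on its box, and multiply by a subordinate continuous partition of unity. Listing all terms in one sequence gives

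$$a(x,u)=\sum_lc_l(x)e_l(u),\qquad e_l\in C(U),\quad\|e_l\|\le1,\quad\sum_l\|c_l\|_{L^2(q)}<\infty.$$

We use this version of $a$. Then $\|a_x\|\le\sum_l|c_l(x)|\in L^2(q)$, and by continuity (1) holds almost surely for all $u$ at once. Moreover,

$$\xi_n=\sum_lz_{n,l}\,e_l,\qquad z_{n,l}=\frac1{\sqrt n}\sum_{i=1}^n\{E[c_l(X)]-c_l(X_i)\}.$$

Let $(z_l)$ be a centered Gaussian sequence with the covariances of $(c_l(X))$, and put $\xi=\sum_lz_le_l$. By Minkowski's inequality, $\sum_l|z_l|$ has all moments. By the same inequality, the partial sums $\xi_n^L=\sum_{l\le L}z_{n,l}e_l$ satisfy

$$\sup_n\bigl(E\|\xi_n-\xi_n^L\|^2\bigr)^{1/2}\le\sum_{l>L}\|c_l\|_{L^2(q)}\longrightarrow0\qquad(L\to\infty).\tag{2}$$

The central limit theorem in $\mathbb R^L$ and (P1) now give $\xi_n\to\xi$ in law.

For fixed $l$, the variables $z_{n,l}^2$ converge in law to $z_l^2$ and have the same mean as $z_l^2$. By (P2) they are uniformly integrable. Hence so is $\|\xi_n^L\|^2\le L\sum_{l\le L}z_{n,l}^2$ for each $L$, and by (2) so is $\|\xi_n\|^2$. □

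We write $Y_n\Rightarrow Y$ when $Y_n\to Y$ in law **and** $E[Y_n]\to E[Y]$, with finite means.

**Corollary 1.1** *Let $T_n,T$ be measurable functions on $C(U)$ with $|T_n(\eta)|\le C(1+\|\eta\|^2)$. Suppose that, for almost every value $\eta$ of $\xi$, $T_n(\eta_n)\to T(\eta)$ whenever $\eta_n\to\eta$. Then $T_n(\xi_n)\Rightarrow T(\xi)$.*

*Proof of Corollary 1.1* Convergence in law follows from (P3). Convergence of the means follows from Theorem 1.2 and (P2). □

## 2 Stochastic complexity

**Definition 2.1 (Stochastic complexity)** Put

$$F_n^0=-\log\int e^{-n\beta K_n(w)}\varphi(w)\,dw.$$

The stochastic complexity is $F_n=n\beta S_n+F_n^0$, where $S_n=-\frac1n\sum_i\log q(X_i)$.

**Definition 2.2 (Learning coefficient)** Let $\lambda$ be the least of the ratios $(h_j+1)/2k_j\in(0,\infty]$ over all cubes and all $j$. Let $m$ be the largest number of indices attaining $\lambda$ in a single cube. A cube with $m$ such indices is *essential*. In it we list these indices first, write $u=(v,y)\in[0,b]^m\times[0,b]^{d-m}$, and let $k',h'$ be the exponents of $y$. We put

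$$\gamma=\frac1{(m-1)!\,\prod_{j\le m}2k_j}.$$

**Remark 2.1** These are the usual invariants of $\zeta(z)=\int K^z\varphi\,dw$. The integral is holomorphic for $\operatorname{Re}z>-\lambda$. As $z\downarrow-\lambda$, a cube contributes an amount comparable to $\prod_j(2k_jz+h_j+1)^{-1}$, because $\phi$ is bounded and $\phi(0)>0$. The contribution of $W'$ stays bounded. Thus $-\lambda$ is the largest pole of the continued function, and its order is $m$.

**Definition 2.3 (Rescaled prior)** For $n\ge2$, let $\rho_n$ be the measure on $U\times[0,\infty)$ defined by

$$\int H\,d\rho_n=\frac{n^\lambda}{(\log n)^{m-1}}\int_UH(u,nK(u))\,\rho(du).$$

Define $\rho_\infty$, a nonzero measure on $U_0\times[0,\infty)$, by

$$\int H\,d\rho_\infty=\sum_{\text{essential}}\gamma\int_0^\infty dt\int dy\;H((0,y),t)\,t^{\lambda-1}y^{h'-2\lambda k'}\phi(0,y).$$

Every exponent of $y$ exceeds $-1$. If $m=d$, there is no $y$-integral.

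**Theorem 2.1** *Let $H_n$ be continuous functions on $U\times[0,\infty)$ that converge locally uniformly to $H$, with $|H_n(u,t)|\le Ce^{-ct}$ for some $c>0$. Then $\int H_n\,d\rho_n\to\int H\,d\rho_\infty$.*

*Proof of Theorem 2.1* On an essential cube put

$$v_j=b\,e^{-s\theta_j/(2k_j)}\qquad(j\le m),$$

where $s>0$ and $\theta$ lies in the simplex $\{\theta_j>0,\ \sum_j\theta_j=1\}$. Let $d\theta$ be the uniform probability on the simplex. Lebesgue measure in the variables $s\theta_j$ is $s^{m-1}ds\,d\theta/(m-1)!$. Since $h_j+1=2\lambda k_j$ for $j\le m$, we have, with $b_0=\prod_{j\le m}b^{2k_j}$,

$$\prod_{j\le m}v_j^{2k_j}=b_0e^{-s},\qquad\prod_{j\le m}v_j^{h_j}\,dv_j=\gamma\,(b_0e^{-s})^\lambda s^{m-1}\,ds\,d\theta.$$

For fixed $y$ with positive coordinates, replace $s$ by $t=nu^{2k}=nb_0e^{-s}y^{2k'}$. The contribution of the cube to $\int H_n\,d\rho_n$ is then exactly

$$\gamma\iiint\mathbf 1_{\{s>0\}}\Bigl(\frac s{\log n}\Bigr)^{m-1}H_n((v,y),t)\,\phi(v,y)\,t^{\lambda-1}y^{h'-2\lambda k'}\,d\theta\,dt\,dy,\qquad s=\log\frac{nb_0y^{2k'}}t.$$

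At fixed $(\theta,t,y)$ we have $s/\log n\to1$ and $v\to0$. The integrand is bounded by the integrable function

$$C(1+|\log t|)^{m-1}e^{-ct}\,t^{\lambda-1}y^{h'-2\lambda k'}.$$

Dominated convergence gives this cube's term of $\int H\,d\rho_\infty$.

Any other cube has its own least ratio $\tilde\lambda$, attained $\tilde m$ times. The same computation bounds its unscaled integral by $Cn^{-\tilde\lambda}(\log n)^{\tilde m-1}$. The unscaled integral over $W'$ is at most $Ce^{-cn\epsilon}$. Both bounds are $o(n^{-\lambda}(\log n)^{m-1})$. □

**Main Theorem 2 (Expansion of the stochastic complexity)** *Under (A) and (B),*

$$F_n^0-\lambda\log n+(m-1)\log\log n\;\Rightarrow\;-\log\sum_{\text{essential}}\gamma\int_0^\infty dt\int dy\;t^{\lambda-1}e^{-\beta t+\beta\sqrt t\,\xi(0,y)}\,y^{h'-2\lambda k'}\phi(0,y).$$

*Proof of Main Theorem 2* For $\eta\in C(U)$ and $2\le n\le\infty$, put

$$\Phi_n(\eta)=\log\int e^{-\beta t+\beta\sqrt t\,\eta(u)}\,d\rho_n.$$

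By (1), the assertion is that $-\Phi_n(\xi_n)\Rightarrow-\Phi_\infty(\xi)$. From $2\sqrt t\,|\eta|\le t+\|\eta\|^2$ we get

$$e^{-3\beta t/2-\beta\|\eta\|^2/2}\le e^{-\beta t+\beta\sqrt t\,\eta}\le e^{-\beta t/2+\beta\|\eta\|^2/2}.\tag{3}$$

So Theorem 2.1 gives $\Phi_n(\eta_n)\to\Phi_\infty(\eta)$ whenever $\eta_n\to\eta$. It also shows that, for each $c>0$, the numbers $\int e^{-ct}d\rho_n$ are bounded away from $0$ and $\infty$. Hence (3) gives $|\Phi_n(\eta)|\le C+\beta\|\eta\|^2/2$, and Corollary 1.1 applies. □

**Remark 2.2** This proves both parts of [W09, Main Theorem 6.2]. The factor $y^{h'-2\lambda k'}$ is omitted from the statement there, but it appears as $y^\mu$ in the proof of Theorem 6.7 and in Definition 6.8.

## 3 Bayes and Gibbs errors

### 3.1 Equations of states

**Definition 3.1 (Four errors)** Let $E_w$ be the mean under the posterior, whose density is proportional to $e^{-n\beta K_n}\varphi$. The Bayes and Gibbs errors of generalization and training are

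$$B_{\rm g}=-E_X\log E_w[e^{-f(X,w)}],\qquad G_{\rm g}=E_w[K(w)],$$

$$B_{\rm t}=-\frac1n\sum_{i=1}^n\log E_w[e^{-f(X_i,w)}],\qquad G_{\rm t}=E_w[K_n(w)].$$

**Main Theorem 3 (Equations of states)** *Under (A) and (B), the variables $nB_{\rm g},nB_{\rm t},nG_{\rm g},nG_{\rm t}$ converge in the sense $\Rightarrow$ to limits $B_{\rm g}^*,B_{\rm t}^*,G_{\rm g}^*,G_{\rm t}^*$. For a constant $\nu\ge0$,*

$$E[G_{\rm g}^*]=\frac\lambda\beta+\nu,\quad E[G_{\rm t}^*]=\frac\lambda\beta-\nu,\quad E[B_{\rm g}^*]=\frac{\lambda-\nu}\beta+\nu,\quad E[B_{\rm t}^*]=\frac{\lambda-\nu}\beta-\nu.$$

*In particular,*

$$E[B_{\rm g}^*]-E[B_{\rm t}^*]=E[G_{\rm g}^*]-E[G_{\rm t}^*]=2\beta\bigl(E[G_{\rm t}^*]-E[B_{\rm t}^*]\bigr).$$

### 3.2 Two lemmas

For $2\le n\le\infty$, let $\langle\cdot\rangle_{n,\eta}$ be the mean under the probability measure proportional to $e^{-\beta t+\beta\sqrt t\,\eta}\,d\rho_n$. By (1),

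$$nG_{\rm g}=\langle t\rangle_{n,\xi_n},\qquad nG_{\rm t}=\langle t-\sqrt t\,\xi_n\rangle_{n,\xi_n}.$$

For $\psi\in C(U)$, let $V_n(\eta,\psi)$ be the variance of $\sqrt t\,\psi(u)$ under this measure, and put $V(\eta)=E_X[V_\infty(\eta,a_X)]$. By (3), $V_\infty$ is continuous.

**Lemma 3.1** *We have $\langle t\rangle_{n,\eta}\le C(1+\|\eta\|^2)$, and hence $V_n(\eta,\psi)\le C(1+\|\eta\|^2)\|\psi\|^2$. If $\eta_n\to\eta$, then $\langle t\rangle_{n,\eta_n}$, $\langle\sqrt t\,\eta_n\rangle_{n,\eta_n}$ and $V_n(\eta_n,\psi)$ converge to their values at $(\infty,\eta)$.*

*Proof of Lemma 3.1* By Jensen's inequality and (3),

$$e^{\beta\langle t\rangle/4}\le\langle e^{\beta t/4}\rangle\le e^{\beta\|\eta\|^2}\,\frac{\int e^{-\beta t/4}\,d\rho_n}{\int e^{-3\beta t/2}\,d\rho_n}\le Ce^{\beta\|\eta\|^2}.$$

The limits follow by applying Theorem 2.1 to numerators and denominators. □

**Lemma 3.2** *Both $n(G_{\rm g}-B_{\rm g})-\frac12V(\xi_n)$ and $n(G_{\rm t}-B_{\rm t})-\frac12V(\xi_n)$ tend to $0$ in $L^1$.*

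*Proof of Lemma 3.2* Following [W09], we use a cumulant generating function. Put

$$\ell(r)=\log\bigl\langle e^{-r\sqrt{t/n}\,\psi}\bigr\rangle_{n,\eta},\qquad D_n(\eta,\psi)=n\{\ell(1)-\ell'(0)\}.$$

Since $f(x,u)=\sqrt{t/n}\,a_x(u)$ on the support of $\rho_n$,

$$n(G_{\rm g}-B_{\rm g})=E_X[D_n(\xi_n,a_X)],\qquad n(G_{\rm t}-B_{\rm t})=\frac1n\sum_{i=1}^nD_n(\xi_n,a_{X_i}).\tag{4}$$

The exponential factor in $\ell(r)$ merely shifts $\eta$ to $\eta_r=\eta-r\psi/(\beta\sqrt n)$. Differentiation and Taylor's formula therefore give

$$\ell'(r)=-\frac{\langle\sqrt t\,\psi\rangle_{n,\eta_r}}{\sqrt n},\qquad D_n(\eta,\psi)=\int_0^1(1-r)\,V_n(\eta_r,\psi)\,dr.\tag{5}$$

Let $\delta=\|\psi\|/\sqrt n$. If $N\ge1$ and $\|\eta\|\le N+\delta$, then

$$0\le D_n(\eta,\psi)\le CN^2\|\psi\|^2.\tag{6}$$

Indeed, Lemma 3.1 gives $\langle t\rangle_{n,\eta_r}\le C(N+\delta)^2$ for $0\le r\le1$. If $\delta\le N$, the second formula in (5) gives (6). If $\delta>N$, the first gives $D_n\le2n\sup_{[0,1]}|\ell'|\le Cn\delta^2=C\|\psi\|^2$.

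*Uniform integrability.* Both $V(\xi_n)$ and the first quantity in (4) are at most $C(1+\|\xi_n\|^2)$. For the second quantity, apply (6) with

$$N_i=1+\|\xi_n+a_{X_i}/\sqrt n\|,$$

which does not involve $X_i$. The $N_i^2$ are uniformly integrable by Theorem 1.2, applied to the other $n-1$ samples. By independence, so are the products $N_i^2\|a_{X_i}\|^2$, and hence so are their averages.

*Convergence in probability.* By tightness it suffices to work on the event $\xi_n\in\mathcal K$, for a fixed compact set $\mathcal K\subset C(U)$. By (5) and Lemma 3.1, $D_n(\eta_n,\psi)\to\frac12V_\infty(\eta,\psi)$ whenever $\eta_n\to\eta$. Compactness then gives

$$\Delta_n(\psi):=\sup_{\eta\in\mathcal K}\bigl|D_n(\eta,\psi)-\tfrac12V_\infty(\eta,\psi)\bigr|\longrightarrow0.$$

By (6), $\Delta_n(\psi)\le C_{\mathcal K}\|\psi\|^2$, so $E[\Delta_n(a_X)]\to0$. We may thus replace $D_n$ by $\frac12V_\infty$ in both parts of (4). The first part becomes $\frac12V(\xi_n)$. For the second, (P4) in $C(\mathcal K)$ shows that $\frac1n\sum_iV_\infty(\eta,a_{X_i})\to V(\eta)$ uniformly on $\mathcal K$, almost surely. □

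### 3.3 Proof of the equations

*Proof of Main Theorem 3* Write $\langle\cdot\rangle=\langle\cdot\rangle_{\infty,\xi}$. The function $V$ is continuous by dominated convergence. Corollary 1.1 and the two lemmas give the four limits

$$G_{\rm g}^*=\langle t\rangle,\qquad G_{\rm t}^*=\langle t-\sqrt t\,\xi\rangle,\qquad B_{\rm g}^*=G_{\rm g}^*-\tfrac12V(\xi),\qquad B_{\rm t}^*=G_{\rm t}^*-\tfrac12V(\xi).$$

Put $\nu=\frac\beta2E[V(\xi)]$. It remains to prove Watanabe's two identities

$$G_{\rm g}^*+G_{\rm t}^*=\frac{2\lambda}\beta,\qquad E\langle\sqrt t\,\xi\rangle=2\nu.$$

The first follows from $\int_0^\infty\partial_t\bigl(t^\lambda e^{-\beta t+\beta\sqrt t\,\xi(u)}\bigr)dt=0$, which gives $\lambda=\beta\langle t\rangle-\frac\beta2\langle\sqrt t\,\xi\rangle$.

For the second we use the classical rotation argument. Let $\xi'$ be an independent copy of $\xi$. Then $E[\Phi_\infty(\xi\cos\theta+\xi'\sin\theta)]$ does not depend on $\theta$. By Lemma 3.1, the first two $\theta$-derivatives of the integrand are bounded by a polynomial in $\|\xi\|+\|\xi'\|$. We may therefore differentiate twice at $\theta=0$, which gives

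$$0=\beta^2E[V_\infty(\xi,\xi')]-\beta E\langle\sqrt t\,\xi\rangle.$$

Now $V_\infty(\eta,\psi)$ is a quadratic form in the restriction of $\psi$ to $U_0$. On $U_0$ the process $a_X$ has mean $\sqrt K=0$, so it has the same second moments as $\xi'$. Hence $E[V_\infty(\xi,\xi')]=E[V(\xi)]=2\nu/\beta$. □

## 4 Maximum likelihood and penalized estimators

Let $\sigma$ be Lipschitz on $W$, as is any function of class $C^2$ near $W$. Suppose that $0\le\kappa_n\to\kappa\in[0,\infty]$ and that $\kappa_n=o(n^p)$ for every $p>0$. Let $\hat w$ be a measurable minimizer of $nK_n+\kappa_n\sigma$ on $W$, and put

$$R_{\rm g}=K(\hat w),\qquad R_{\rm t}=K_n(\hat w).$$

Adding a constant to $\sigma$, we arrange that $\min_{W_0}\sigma=0$. We write $x_+=\max\{x,0\}$ and set $\infty\cdot0=0$.

**Main Theorem 4 (Symmetry of the errors)** *Assume (A) and (B), and let $u^*$ maximize $\frac14\xi(u)_+^2-\kappa\sigma(u)$ over $U_0$. Almost surely, $\xi(u^*)_+$ does not depend on the choice of $u^*$. Moreover,*

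$$nR_{\rm g}\Rightarrow\tfrac14\xi(u^*)_+^2,\qquad nR_{\rm t}\Rightarrow-\tfrac14\xi(u^*)_+^2.$$

**Remark 4.1** The cases $\kappa=0$, $0<\kappa<\infty$ and $\kappa=\infty$ give the three parts of [W09, Main Theorem 6.4]. In the last two parts the optimization is written there cube by cube. It must be read as one optimization over all cubes, since otherwise the answer could change when the cubes are subdivided. The proof below is a standard argument on convergence of minimizers, with a uniqueness step in the spirit of [KP90, Lemma 2.6].

*Proof of Main Theorem 4* Put $\tau_n(u)=\sqrt{nK(u)}$, and consider

$$L_n(u;\eta)=\tau_n(u)^2-\tau_n(u)\eta(u)+\kappa_n\sigma(u)\qquad(u\in U),$$

$$L(\tau,u;\eta)=\tau^2-\tau\eta(u)+\kappa\sigma(u)\qquad(\tau\ge0,\ u\in U_0).$$

By (1), $\hat w$ is the image of a minimizer of $L_n(\cdot\,;\xi_n)$. The minimizers of $L$ are the pairs in which $u$ maximizes $\frac14\eta_+^2-\kappa\sigma$ and $\tau=\frac12\eta(u)_+$. They satisfy $\tau\eta(u)=2\tau^2$.

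*Boundedness.* On a cube, the smallest coordinate $u_j$ with $k_j>0$ is at most $K(u)^{1/(2|k|)}$, where $|k|=\sum_jk_j$. Setting it to zero gives a point of $U_0$, where $\sigma\ge0$. Since also $K\ge\epsilon$ on $W'$, we have $\sigma\ge-CK^c$ on $U$ for some $0<c\le\frac12$. Therefore

$$\kappa_n\sigma\ge-\epsilon_n(1+\tau_n),\qquad\epsilon_n=C\kappa_nn^{-c}\to0.\tag{7}$$

The function $L_n$ vanishes at a point of $U_0$ where $\sigma=0$. So each minimizer satisfies $\tau_n^2\le\tau_n\|\eta\|+\epsilon_n(1+\tau_n)$, and hence

$$\tau_n\le C(1+\|\eta\|).\tag{8}$$

*Limit points.* Let $\eta_n\to\eta$, and let $u_n$ minimize $L_n(\cdot\,;\eta_n)$. By (8), every subsequence of $(\tau_n(u_n),u_n)$ has a further subsequence converging to some $(\bar\tau,\bar u)$ with $\bar u\in U_0$. Along it,

$$\liminf L_n(u_n;\eta_n)\ge L(\bar\tau,\bar u;\eta).$$

This follows from continuity if $\sigma(\bar u)>0$, and from (7) if $\sigma(\bar u)=0$.

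Conversely, fix $\tau\ge0$ and $u\in U_0$. For large $n$, raise the zero coordinates of $u$ that have $k_j>0$ to a common value, chosen so that the new point $u_n'$ has $\tau_n(u_n')=\tau$. This value is $O(n^{-1/(2|k|)})$. Hence $\kappa_n\{\sigma(u_n')-\sigma(u)\}\to0$ and $L_n(u_n';\eta_n)\to L(\tau,u;\eta)$. Since $L_n(u_n;\eta_n)\le L_n(u_n';\eta_n)$, the pair $(\bar\tau,\bar u)$ minimizes $L$.

*Uniqueness of $\bar\tau$.* Write $\xi=\sum_jz_j\psi_j$ as in (P5). With the other coefficients fixed, $\min L(\cdot,\cdot\,;\xi)$ is a finite concave function of $z_j$. By Fubini's theorem it is almost surely differentiable in every $z_j$. When it is, each minimizer $(\tau,u)$ gives this derivative as $-\tau\psi_j(u)$. So all minimizers share the numbers $\tau\psi_j(u)$, and therefore also

$$\sum_jz_j\,\tau\psi_j(u)=\tau\xi(u)=2\tau^2.$$

*Conclusion.* For almost every value $\eta$ of $\xi$, every sequence $\eta_n\to\eta$, and all minimizers $u_n$, we have shown that

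$$\tau_n(u_n)^2\to\bar\tau^2,\qquad\tau_n(u_n)^2-\tau_n(u_n)\eta_n(u_n)\to-\bar\tau^2.$$

For each of these two quantities, take its largest and its smallest value over the minimizers of $L_n(\cdot\,;\eta)$. These are semicontinuous functions of $\eta$, bounded in absolute value by $C(1+\|\eta\|^2)$ because of (8). Corollary 1.1 gives both the same limit. Evaluated at $\xi_n$, they enclose $nR_{\rm g}$ and $nR_{\rm t}$ respectively. □
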